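# Constraint-Weighted Local Linear Regression with Multiple Predictors: Exact Rates under Quadratic Contact

Claude

*Autonomous unpublished manuscript*

*Abstract:* Shape constraints can be imposed on a kernel regression estimator by reweighting the responses. We determine how far the reweighting of Du, Parmeter, and Racine (2013) moves the local linear estimator in a smooth random-design model whose constrained derivatives touch zero quadratically. For any number of predictors and constraints, the squared $L_2$ distance has the exact order of the estimator's variance times the volume of a near-contact set. This requires doubling and growth conditions on that volume, a bandwidth at which the derivative estimates are consistent and, except at one bandwidth rate, a sufficiently smooth kernel. No function obeying the constraints is closer in order. When a constraint of maximal order $d$ binds on a hyperplane and the bandwidth $h$ is that of the earlier paper, the uniform distance has exact order $h^{d+2}(\log n)^{1/2}$ for two predictors, against the stated bound $h^{d+3/2}$. It is eventually zero for three or more predictors. For strictly feasible constraint systems, a further upper bound allows flat regions.

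*Key words and phrases:* Contact set, local linear estimation, quadratic programming, rates of convergence, shape restrictions, tilting.

## 1. Introduction

Subject-matter theory often fixes the signs of several derivatives of a regression function while leaving its form open. Hall and Huang (2001) enforced monotonicity on a kernel estimator by attaching a weight to each response and keeping the weights as nearly uniform as possible. Du, Parmeter, and Racine (2013), hereafter DPR, turned this into a quadratic program that accommodates several predictors and several constraints. The method has since been used for economic restrictions by Parmeter et al. (2014), and for densities and mass functions by Du, Parmeter, and Racine (2024).

The basic theoretical question is how far the constrained estimator $\hat g$ lies from the unconstrained estimator $\tilde g$ when a constraint binds. Hall and Huang (2001) treat one predictor and an isolated stationary point. Theorem 2 of DPR allows $r$ predictors and derivatives of order up to $d$, with bandwidth $h\propto n^{-1/(3r+2d)}$ and binding on a coordinate hyperplane. It states that

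$$\|\hat g-\tilde g\|_\infty=O_p\big(h^{d+(r+1)/2}\big),\tag{1.1}$$

and that $\hat g=(1+\Theta)\tilde g$, with $\Theta=O_p(h^{d+r+1})$, beyond distance $O_p(h^{(r+1)/4})$ from the hyperplane. We know of no later sharpening of this multivariate result, and of no lower bound.

Other ways of imposing constraints have their own theory. Mammen et al. (2001) and Chen et al. (2021) study projections and related operators. Westling, van der Laan, and Carone (2020) give conditions, including strict monotonicity, under which an isotonic correction is negligible. Horowitz and Lee (2017) construct confidence bands. Yagi et al. (2020) obtain the squared-error rate $n^{-4/(r+4)}\log n$ for constrained kernel-weighted least squares, and Dette, Kroll, and Volgushev (2026) analyze rearranged estimators of flat targets. These results do not give the order of the distance considered here.

We find this order for the local linear estimator. Suppose the constrained derivatives have nonzero Hessians where they vanish, and let $\bar\mu$ measure the set on which a constraint holds by less than a standard error. Under the smoothness, bandwidth and volume conditions of Theorem 3,

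$$\|\hat g-\tilde g\|_2^2\asymp_p\Theta\asymp_p\frac{\bar\mu}{nh^r}.$$

The zero sets may be curved, may differ between constraints, and may have any codimension. At the bandwidth rate that balances the bias and standard error of the binding derivatives, we also get the exact uniform rate for contact along curves. At the DPR bandwidth these results determine the uniform distance for every $r\ge2$. We ask for more smoothness of the regression function and design density than DPR do, and we treat random designs only. Some restriction on the smoother is unavoidable, since (1.1) can fail for the Nadaraya–Watson estimator.

As in Hall and Huang (2001), the upper bounds come from constructing feasible weights. Ours remove part of the noise in each small cell, the amount depending on the slack there. We first perturb the responses additively, as in data sharpening (Braun and Hall (2001)), and then pass to weights by local polynomial reproduction (Wendland (2005)). The uniform bound uses exponential weights in the manner of Agmon (1982). Related decay estimates for constrained programs are given by Shin, Anitescu, and Zavala (2022) under linear independence of the active constraints, which we do not assume.

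Section 2 defines the estimator and Section 3 states the results. Section 4 works out two illustrations, and Section 5 discusses what remains open. All proofs are in the Supplementary Material following the references.

## 2. The Constrained Estimator

### 2.1. The estimator

Let $Y_i=g(X_i)+\varepsilon_i$, $i=1,\dots,n$, with $X_i$ in a compact box $\mathcal I\subset\mathbb R^r$. Constraints are imposed on a nondegenerate compact box $\mathcal J$ in the interior of $\mathcal I$, and norms of functions refer to $\mathcal J$. The constraints are

$$\mathcal D_kg\ge0\ \text{ on }\mathcal J,\qquad \mathcal D_k=\sum_{\mathbf s}\alpha_{\mathbf s,k}\,\partial^{\mathbf s},\qquad k=1,\dots,T.$$

Each $\mathcal D_k$ is a nonzero operator of order $d_k$ with real constant coefficients, and $d=\max_kd_k\ge1$.

Put $U_i=(X_i-x)/h$, let $e_1$ be the first unit vector, and set

$$A_i(x)=h^{-r}e_1^\top\hat M(x)^{-1}z(U_i)K(U_i),\qquad \hat M(x)=\frac1{nh^r}\sum_iz(U_i)z(U_i)^\top K(U_i).$$

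Here $z(\xi)=(1,\xi^\top)^\top$ for the local linear estimator and $z=1$ for the Nadaraya–Watson estimator. For $w\in\mathbb R^n$ write

$$G_w(x)=\frac1n\sum_iw_iA_i(x)Y_i,\qquad \mathcal C=\{w:\mathcal D_kG_w\ge0\text{ on }\mathcal J\text{ for all }k\}.$$

The unconstrained estimator is $\tilde g=G_{\mathbf 1}$. The DPR estimator is $\hat g=G_{n\hat p}$, where $\hat p$ solves

$$\min_p\ D(p)=\sum_i(p_i-n^{-1})^2\quad\text{subject to}\quad\sum_ip_i=1,\quad np\in\mathcal C.\tag{2.1}$$

Weights may have either sign. We define $\Theta=nD(\hat p)$; Theorem 1 shows that this is the factor appearing after (1.1).

### 2.2. Noise levels and near-contact sets

Let $h\asymp n^{-a}$ and write

$$\nu=nh^r,\qquad\eta_k=\nu^{-1/2}h^{-d_k},\qquad\eta=\max_k\eta_k,\qquad q_k=\mathcal D_kg.$$

The variance of $\tilde g$ has order $1/\nu$, and the standard error of $\mathcal D_k\tilde g$ has order $\eta_k$. Let $\mu_k(t)=\operatorname{Leb}\{x\in\mathcal J:q_k(x)\le t\}$ and

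$$\mathcal B=\Big\{k:\ \min_{\mathcal J}q_k=0,\ \ a(r+2d_k+4)\ge1\Big\},\qquad\bar\mu=\sum_{k\in\mathcal B}\mu_k(\eta_k).$$

Thus $\mathcal B$ lists the binding constraints for which $h^2=O(\eta_k)$. We call the bandwidth *critical* if $\mathcal B\neq\emptyset$ and $\eta_k\asymp h^2$ for all $k\in\mathcal B$. The notation $Z_n\asymp_pb_n$ means that $Z_n/b_n$ and $b_n/Z_n$ are both $O_p(1)$. Positive constants $c$ and $C$ do not depend on $n$.

## 3. Theoretical Properties of the Estimator

### 3.1. Existence and form of the weights

Let $w^*$ be the Euclidean projection of $\mathbf 1$ on the closed convex cone $\mathcal C$, and let $u^*=w^*-\mathbf 1$. The first result follows from standard properties of such projections.

**Theorem 1.** *Suppose $K\in C^d$ is supported in the unit ball and $\hat M$ is invertible on $\mathcal J$. Then (2.1) is feasible if and only if $|u^*|^2<n$, in which case*

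$$n\hat p=(1+\Theta)w^*,\qquad\Theta=\frac{|u^*|^2}{n-|u^*|^2}.$$

*If $x\in\mathcal J$ and $\hat g$ satisfies every constraint strictly at all points of $\mathcal J$ within distance $2h$ of $x$, then $\hat g(x)=(1+\Theta)\tilde g(x)$.*

### 3.2. Bounds for general contact sets

**Assumption A1.**

(i) *The $X_i$ are i.i.d. with a positive density $f\in C^{d+1}(\mathcal I)$. The $\varepsilon_i$ are i.i.d., independent of the $X_i$, with mean zero, variance $\sigma^2>0$, and $E|\varepsilon_i|^\beta<\infty$ for a sufficiently large $\beta$.*

(ii) *$K$ is a symmetric probability density supported in the unit ball. For some $m>0$, its derivatives of order at most $d$ lie in the Hölder class of order $m$ on $\mathbb R^r$.*

(iii) *$g\in C^{d+2}(\mathcal I)$, and $q_k\ge0$ and $|\nabla q_k|^2\le Cq_k$ on $\mathcal J$ for all $k$.*

(iv) *$0<a<1/(r+2d)$.*

The Hölder class of order $m$ requires $\lceil m\rceil-1$ derivatives, the highest having Hölder exponent $m-\lceil m\rceil+1$. The value of $\beta$ depends only on $r,d,a,m$ and the exponent $\kappa$ below. By Taylor's formula, the gradient bound in (iii) holds whenever $q_k\ge0$ on a neighborhood of $\mathcal J$, so it permits flat regions. Condition (iv) says that $\eta\to0$.

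**Theorem 2.** *Suppose Assumption* A1 *holds.*

(i) *Suppose some $g_0\in C^{d+2}(\mathcal I)$ has $\mathcal D_kg_0\ge1$ on $\mathcal J$ for all $k$. Fix $\kappa>r/m$ and put*

$$\zeta=\frac2{\kappa(\kappa+2)},\qquad\omega(t)=t^{-\kappa}e^{-t},\qquad\Omega(\tau)=\sum_{k=1}^T\int_{\mathcal J}\omega\Big(\frac{q_k+\tau}{\eta_k}\Big)dx.$$

*Let $\tau\to0$ with $\tau\ge\max(h^2,\eta\nu^{-\zeta})$. For the Nadaraya–Watson estimator require also $\tau\ge h\eta(\log n)^{1/2}$. Then, for either smoother, $\hat p$ exists with probability tending to one, and*

$$\Theta+\|\hat g-\tilde g\|_2^2=O_p\{\tau^2+\Omega(\tau)/\nu\}.\tag{3.1}$$

(ii) *Let $\tilde g$ be local linear and suppose $\bar\mu/h^r\to\infty$. With probability tending to one, every $G\in C^d(\mathcal J)$ that obeys the constraints satisfies*

$$\|G-\tilde g\|_2^2\ge c\,\bar\mu/\nu.$$

*If $\bar\mu/h^r\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$, then with probability tending to one every such $G$ also satisfies*

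$$\|G-\tilde g\|_\infty\ge c\,(\log n/\nu)^{1/2}.$$

When all $\alpha_{\mathbf s,k}\ge0$, as in DPR, a multiple of $\exp(x_1+\dots+x_r)$ serves as $g_0$. Taking $\tau=h^2+\eta$ then gives $L_2$ consistency for every $m>0$, whatever the contact set.

For the local linear estimator with $r/m<\kappa\le2$, the choice $\tau=h^2+\eta h^{2d/(2+\kappa)}$ is admissible, and (3.1) becomes $O_p(h^4+\nu^{-1}h^{-2d\kappa/(2+\kappa)})$. If $\mu_k(t)\le Ct^\gamma$ for all $k$ and $r/m<\kappa<\min(\gamma,1/2)$, the choice $\tau=h^2$ gives $O_p(h^4+\eta^\gamma/\nu)$.

### 3.3. Exact rates under quadratic contact

The term $\tau^2$ in (3.1) pays for a bias that may have the wrong sign. Under the next assumption, the local linear bias has the right sign where it matters.

**Assumption A2.**

(i) *At each zero of each $q_k$ in $\mathcal J$, the Hessian $\nabla^2q_k$ is positive semidefinite and nonzero.*

(ii) *For $k\in\mathcal B$ and all $t>0$, $\mu_k(2t)\le C\mu_k(t)$.*

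Given A1 and A2(i), we have $\mu_k(t)\asymp t^{1/2}$ if the zero set of $q_k$ contains a piece of a smooth hypersurface; see (S2.1) and (S4.2). We have $\mu_k(t)\asymp t^{r/2}$ if $q_k$ has zeros and its Hessian is nonsingular at each. Thus A2(ii) holds in both cases.

**Theorem 3.** *Let $\tilde g$ be local linear, and suppose Assumptions* A1 *and* A2(i) *hold.*

(i) *If $\mathcal B=\emptyset$ then, almost surely, $\hat p=\mathbf 1/n$ and $\hat g=\tilde g$ for all large $n$.*

(ii) *Suppose $\mathcal B\ne\emptyset$,* A2(ii) *holds, and either $m>2r$ or the bandwidth is critical. Then $\hat p$ exists with probability tending to one, and $\Theta+\|\hat g-\tilde g\|_2^2=O_p(\bar\mu/\nu)$. If also $\bar\mu/h^r\to\infty$, then*

$$\|\hat g-\tilde g\|_2^2\asymp_p\frac{\bar\mu}{nh^r},\qquad\Theta\asymp_p\frac{\bar\mu}{nh^r}.\tag{3.2}$$

(iii) *Suppose the bandwidth is critical and, for $k\in\mathcal B$, $x_0\in\mathcal J$ and $R,t>0$,*

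$$\operatorname{Leb}\{x\in\mathcal J:|x-x_0|\le R,\ q_k(x)\le t\}\le CRt^{(r-1)/2}.\tag{3.3}$$

*This condition is automatic when $r\le2$. Then, almost surely for all large $n$, $\hat p$ exists,*

$$\|\hat g-\tilde g\|_\infty\le C(\log n/\nu)^{1/2},$$

*and $\hat g(x)=(1+\Theta)\tilde g(x)$ at every $x\in\mathcal J$ with $\min_{k\in\mathcal B}q_k(x)\ge Ch^2(\log n)^{1/2}$. If also $\bar\mu/h^r\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$, then $\|\hat g-\tilde g\|_\infty\asymp_p(\log n/\nu)^{1/2}$.*

Condition (3.3) says that the near-contact set is no larger than a tube around a curve. Whenever (3.2) holds, Theorem 2(ii) shows that $\hat g$ is as close to $\tilde g$, in order, as any constrained function, although (2.1) penalizes only the weights. Relation (3.2) also gives the exact order of the DPR test statistic $D(\hat p)=\Theta/n$ at these null functions.

## 4. Two Illustrations

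### 4.1. Contact on a hyperplane

DPR ask that the constrained derivative and its gradient vanish on an interior hyperplane, with nonsingular Hessian. A vanishing gradient forces that Hessian to have rank at most one. We therefore read their condition as positivity of the second derivative normal to the hyperplane.

Suppose each $q_k$ either is positive on $\mathcal J$ or vanishes in this way and nowhere else, and that some constraint of order $d$ binds. The gradient bound in A1(iii) and Assumption A2 then hold. Assume the rest of A1 and take $a=1/(3r+2d)$, so that $\nu^{-1/2}\asymp h^{d+r}$ and $\eta\asymp h^r$.

For $r=2$ the bandwidth is critical and $\bar\mu\asymp h$. For $r\ge3$ the set $\mathcal B$ is empty. Theorem 3 gives the following comparison for the local linear estimator, with any $m>0$.

| | Bound stated by DPR | Here, $r=2$ | Here, $r\ge3$ |
|---|---|---|---|
| Uniform distance | $h^{d+(r+1)/2}$ | $\asymp_ph^{d+2}(\log n)^{1/2}$ | eventually $0$ |
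| $\Theta$ | $h^{d+r+1}$ | $\asymp_ph^{2d+5}$ | eventually $0$ |
| Distance beyond which $\hat g=(1+\Theta)\tilde g$ | $h^{(r+1)/4}$ | $\le Ch(\log n)^{1/4}$ | eventually $0$ |

For $r=1$ and $m>2$ we get $\Theta\asymp_ph^{2d+5/2}$. In that case Theorem 2(ii) bounds the uniform distance below by $ch^{d+1}(\log n)^{1/2}$, so (1.1) cannot hold as stated.

For the Nadaraya–Watson estimator, (1.1) can fail by a power of $h$. Take $r\ge2$, $\mathcal J=[-1,1]^r$, and

$$g=x_1+x_1^2x_2,\qquad\mathcal D_1=\partial/\partial x_2,\qquad f\propto e^{-2x_1x_2},$$

so that $q_1=x_1^2$. Let $K$ have covariance matrix $s^2I$. The usual bias term $s^2h^2(\Delta g/2+\nabla g^\top\nabla\log f)$ equals $-s^2h^2x_2$ on $\{x_1=0\}$, and the standard error is $o(h^2)$. Hence $\tilde g(0,\pm1,0,\dots,0)=\mp s^2h^2+o_p(h^2)$. Every function nondecreasing in $x_2$ is therefore at uniform distance at least $s^2h^2\{1+o_p(1)\}$ from $\tilde g$.

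### 4.2. Monotonicity at the usual bandwidth

Let $\mathcal D_k=\partial/\partial x_k$ for $k=1,\dots,r$, and take the local linear estimator with $a=1/(r+4)$. Assume A1 and A2 with $m>2r$. Then $\eta_k\asymp h$ and $1/\nu\asymp h^4$.

If some partial derivative vanishes on a piece of a hypersurface, then $\|\hat g-\tilde g\|_2\asymp_ph^{9/4}$. If there are zeros and all have nonsingular Hessians, then $\|\hat g-\tilde g\|_2\asymp_ph^{2+r/4}$. Both are $o_p(h^2)$, so $\hat g$ keeps the unconstrained $L_2$ rate $n^{-2/(r+4)}$. The larger DPR bandwidth, whose bias has order $n^{-2/(3r+2)}$, is not needed.

## 5. Discussion

Under the conditions of (3.2), each cell of side $h$ in the near-contact set contributes order $1/n$ on average to the squared distance between the two estimators. The shape of that set and the number of constraints do not otherwise affect the order.

Several questions remain. We have not determined the uniform rate for bandwidths smaller than the critical one, or at the critical one when (3.3) fails. We do not claim that (3.1) is sharp on flat regions, or that $m>2r$ is necessary. Fixed designs, equality constraints, and constraints imposed up to the boundary of the design are not covered.

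---

# Supplementary Material

## S1. Proof of Theorem 1

Projection on a closed convex cone gives

$$\langle u^*,w^*\rangle=0,\qquad\langle u^*,w\rangle\ge0\quad(w\in\mathcal C).\tag{S1.1}$$

Hence $|w^*|^2=\langle w^*,\mathbf 1\rangle=n-|u^*|^2$. If $w=np$ is feasible, then

$$n=\langle\mathbf 1,w\rangle\le\langle w^*,w\rangle\le|w^*||w|,$$

so $w^*\ne0$. Conversely, if $w^*\neq0$, then $nw^*/|w^*|^2$ is feasible and gives equality throughout. Since $nD(p)=|w|^2/n-1$ on the feasible set, this is the unique minimizer, and the formulas follow.

Under the last hypothesis, let $|X_i-x|\le h$. The function $A_i$ vanishes beyond distance $2h$ from $x$, so $w_i^*$ can be moved slightly in either direction without leaving $\mathcal C$. Therefore $w_i^*=1$. Only these indices contribute at $x$. ∎

## S2. Auxiliary Lemmas

Assumption A1 is in force and $n$ is large. We write "w.h.p." for "with probability $1-O(n^{-2})$". Taylor's formula and A1(iii) give

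$$q_k(y)\le2q_k(x)+C|x-y|^2,\qquad x,y\in\mathcal J.\tag{S2.1}$$

Let $\mathcal F$ be the finite set of derivatives of order at most $d$ of the components of $zK$. Its members are supported in the unit ball and are Hölder of order $m$. Put $\bar g=n^{-1}\sum_iA_ig(X_i)$ and $\Sigma=\int\xi\xi^\top K(\xi)d\xi$.

**Lemma S1.** *The following hold w.h.p., uniformly on $\mathcal J$, with nonrandom bounds for the remainders. Parts* (a) *and* (b) *involve only the design.*

(a) *For $|\mathbf s|\le d$ there are coefficients $|c_{\mathbf s,\phi}(x)|\le C$, not depending on $i$, such that*

$$h^{r+|\mathbf s|}\partial^{\mathbf s}A_i(x)=\sum_{\phi\in\mathcal F}c_{\mathbf s,\phi}(x)\phi(U_i)=(-1)^{|\mathbf s|}\frac{(\partial^{\mathbf s}K)(U_i)}{f(x)}+o(1).$$

(b) *For the local linear estimator, $\mathcal D_k\bar g=q_k+\frac12h^2\operatorname{tr}(\Sigma\nabla^2q_k)+o(h^2)$. For the Nadaraya–Watson estimator, $\mathcal D_k\bar g=q_k+O\{h^2+h\eta(\log n)^{1/2}\}$.*

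(c) *If $g_0$ is as in Theorem* 2(i), *there is $v\in\mathbb R^n$ with $\max_i|v_i|\le C$ and $\mathcal D_kG_v\ge1/2$ for all $k$.*

*Proof.* Let $F(x,X_i,Y_i)$ be bounded by $C$, vanish for $|X_i-x|>h$, and be Hölder in $x$ with constant at most a power of $n$. Bernstein's inequality on a polynomially fine grid gives, w.h.p.,

$$\sup_{x\in\mathcal J}\Big|\nu^{-1}\sum_i\{F(x,X_i,Y_i)-EF(x,X_i,Y_i)\}\Big|\le C(\log n/\nu)^{1/2}.$$

We apply this to $h^{|\mathbf s|}\partial_x^{\mathbf s}$ of the summands of each average below. Each average then differs from its mean by $O\{\eta(\log n)^{1/2}\}=o(1)$ in $C^d(\mathcal J)$.

(a) We have $E\hat M(x)=\int zz^\top K(\xi)f(x+h\xi)d\xi$. By the symmetry of $K$, it follows that $e_1^\top\hat M^{-1}\to e_1^\top/f$ in $C^d$. Apply Leibniz's rule to $A_i$. Every term in which $\hat M^{-1}$ is differentiated carries an extra factor $h$.

(b) The local linear smoother reproduces affine functions, so $\bar g=g+h^2e_1^\top\hat M^{-1}\hat B$, where

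$$\hat B(x)=\nu^{-1}\sum_iz(U_i)K(U_i)h^{-2}\{g(X_i)-g(x)-\nabla g(x)^\top(X_i-x)\}.$$

On $|X_i-x|\le h$, the $x$-derivatives of order $j\le d$ of the expression in braces are $O(h^{2-j})$, so the deviation bound applies. Also

$$E\hat B(x)=\int z(\xi)K(\xi)f(x+h\xi)\int_0^1(1-t)\,\xi^\top\nabla^2g(x+th\xi)\xi\,dt\,d\xi .$$

This converges in $C^d$, and its first component tends to $\frac12f\operatorname{tr}(\Sigma\nabla^2g)$. Applying $\mathcal D_k$ gives the first claim.

For the Nadaraya–Watson estimator, $\bar g=g+h\hat B_0/\hat M$, where $\hat B_0=\nu^{-1}\sum_iK(U_i)h^{-1}\{g(X_i)-g(x)\}$. Its mean is

$$\int K(\xi)f(x+h\xi)\int_0^1\xi^\top\nabla g(x+th\xi)\,dt\,d\xi.$$

This vanishes at $h=0$ and is $O(h)$ in $C^d$, because $f,\nabla g\in C^{d+1}$.

(c) Since $\varepsilon_1$ is nondegenerate, there is $c_0>0$ with $\inf_yP(|y+\varepsilon_1|\ge c_0)\ge c_0$. Put $v_i=0$ if $|Y_i|<c_0$, and otherwise put

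$$v_i=\frac{g_0(X_i)}{Y_i\,P(|Y_i|\ge c_0\mid X_i)}.$$

Then $v_i$ and $v_iY_i$ are bounded, and $E(v_iY_i\mid X_i)=g_0(X_i)$. Hence $\nu^{-1}\sum_iz(U_i)K(U_i)v_iY_i\to fg_0e_1$ and $G_v\to g_0$, both in $C^d$. ∎

Fix $\kappa>r/m$ and $\theta$ with $1/(\kappa m)<\theta<1/r$. A *cell* is a half-open cube of the lattice $h\mathbb Z^r$ within distance $h$ of $\mathcal J$. Write $Q\sim x$ if the cell $Q$ is within distance $h$ of $x$; boundedly many cells have this property. Divide each cell into cubic *blocks* of side $\rho=h/\lceil\nu^\theta\rceil$, so that $n\rho^r\ge n^c$.

Let $\mathcal E$ be the set of designs for which Lemma S1(a),(b) hold and each block contains between $cn\rho^r$ and $Cn\rho^r$ points. By binomial tail bounds, $\mathcal E$ holds w.h.p.

For $y\in\mathbb R^n$, let $y_Q=(y_i)_{X_i\in Q}$ and define the seminorm

$$[y]_Q=\max_{\phi\in\mathcal F}\ \sup_{x\in\mathbb R^r}\ \nu^{-1/2}\Big|\sum_{X_i\in Q}\phi\Big(\frac{X_i-x}h\Big)y_i\Big|.$$

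On $\mathcal E$ we have $[y]_Q\le C|y_Q|$ and, by Lemma S1(a),

$$\Big|n^{-1}\sum_i\partial^{\mathbf s}A_i(x)y_i\Big|\le C\nu^{-1/2}h^{-|\mathbf s|}\sum_{Q\sim x}[y]_Q,\qquad x\in\mathcal J,\ |\mathbf s|\le d.\tag{S2.2}$$

The next lemma converts additive changes of the responses into changes of the weights. We write $uY=(u_iY_i)_i$.

**Lemma S2.** *W.h.p., the following hold for all cells $Q$. For every $u$, $[uY]_Q\le C|u_Q|$. For every vector $\delta$ supported on the indices in $Q$, there is a vector $u$ supported on those indices with*

$$|u|\le C|\delta|,\qquad[uY-\delta]_Q\le C\nu^{-m\theta}|\delta|.$$

*Proof.* By equivalence of norms, there is an integer $L$ such that any polynomial $P$ of degree less than $m$ satisfies $|P|\ge\frac12\sup_B|P|$ on one of the $L^r$ congruent subcubes of any cube $B$.

By Rosenthal's and Markov's inequalities, w.h.p. every block has $\sum_{X_i\in B}(1+Y_i^2)\le Cn\rho^r$. This and Cauchy–Schwarz give the first claim. By binomial tail bounds, w.h.p. each of the $L^r$ subcubes of each block contains at least $cn\rho^r$ points with $|Y_i|\ge c_0$. Hence

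$$\|P\|_B^2:=\sum_{X_i\in B}Y_i^2P(X_i)^2\ge cn\rho^r\sup_B|P|^2.$$

The functional $P\mapsto\sum_{X_i\in B}\delta_iP(X_i)$ therefore has norm at most $C|\delta_B|$ with respect to $\|\cdot\|_B$. Let $P_B$ be its Riesz representer, and put $u_i=Y_iP_B(X_i)$ for $X_i\in B$. Then $|u_B|\le C|\delta_B|$, and $\sum_{X_i\in B}(u_iY_i-\delta_i)P(X_i)=0$ for every $P$ of degree less than $m$. Subtracting a Taylor polynomial of $\phi\{(\cdot-x)/h\}$ on each block gives

$$[uY-\delta]_Q\le C\nu^{-1/2}(\rho/h)^m\sum_{X_i\in Q}(|u_iY_i|+|\delta_i|)\le C\nu^{-m\theta}|\delta|.\qquad∎$$

Combining the first claim with (S2.2), we have w.h.p., for all $u$ and all $x\in\mathcal J$,

$$|G_u(x)|\le C\nu^{-1/2}\sum_{Q\sim x}|u_Q|,\qquad|\mathcal D_kG_u(x)|\le C\eta_k\sum_{Q\sim x}|u_Q|.\tag{S2.3}$$

In particular $\|G_u\|_2^2\le C|u|^2/n$ and $\|\tilde g\|_\infty\le C$. By Theorem 1, $\hat g-\tilde g=\Theta\tilde g+(1+\Theta)G_{u^*}$. Thus, w.h.p.,

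$$|u^*|^2\le n/2\quad\Longrightarrow\quad\Theta\le2|u^*|^2/n\ \text{ and }\ \|\hat g-\tilde g\|_2^2\le C\Theta.\tag{S2.4}$$

We use the following case of the Fuk–Nagaev inequality of Einmahl and Li (2008; Theorem 4 of the arXiv version). Let $Z_i$ be independent centered vectors in a separable Banach space, with finite moments of order $\beta>2$. Let $\Lambda$ be the supremum of $\sum_iE\,l(Z_i)^2$ over linear functionals $l$ of norm at most one. Then, for $y>0$,

$$P\Big(\Big\|\sum_iZ_i\Big\|\ge2E\Big\|\sum_iZ_i\Big\|+y\Big)\le e^{-y^2/(3\Lambda)}+C_\beta y^{-\beta}\sum_iE\|Z_i\|^\beta.\tag{S2.5}$$

It applies to seminorms by passing to the quotient space.

**Lemma S3.** *Condition on a design in $\mathcal E$. For $t>0$ let*

$$\Gamma_Q(t)=\min\{|\delta|^2:[\varepsilon+\delta]_Q\le t\}.$$

*There is a nonnegative function $\Gamma_Q^*(t)$ of $\varepsilon_Q$, equal to $\Gamma_Q(t)$ with probability $1-O(n^{-3})$, that has the following properties uniformly in $Q$, $t$ and the design.*

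(a) *$\Gamma^*_Q(t)\le C(t^{-\kappa}+\log n)$, and $\Gamma_Q^*(t)=0$ if $t^2>C\log n$.*

(b) *$E\Gamma_Q^*(t)\le Ct^{-\kappa}e^{-ct^2}$.*

(c) *For each $t_0>0$ there are $\lambda,C>0$ such that $Ee^{\lambda\Gamma^*_Q(t)}\le1+Ce^{-ct^2}$ for $t\ge t_0$.*

*Proof.* All vectors here are indexed by the points of $Q$. Divide $Q$ into $N^r$ congruent cubes, and let $\pi_N$ be the Euclidean projection on the vectors of values of piecewise polynomials of degree less than $m$. Its rank is at most $CN^r$, so $E|\pi_N\varepsilon|\le CN^{r/2}$. We claim that

$$E[\varepsilon-\pi_N\varepsilon]_Q\le CN^{-r/\kappa}.\tag{S2.6}$$

For $\phi\in\mathcal F$ let $a_x=(\phi(X_i/h-x))_i$ and $Z(x)=\nu^{-1/2}\langle(I-\pi_N)a_x,\varepsilon\rangle$. This process vanishes outside a cube of bounded size. The Hölder property gives

$$|(I-\pi_N)a_x|\le C\nu^{1/2}N^{-m},\qquad|a_x-a_y|\le C\nu^{1/2}|x-y|^{m\wedge1}.$$

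The Marcinkiewicz–Zygmund inequality gives $\|\langle b,\varepsilon\rangle\|_{L^\beta}\le C|b|$ for fixed $b$. Put $\vartheta=1-r/(\kappa m)\in(0,1)$. Taking a geometric mean of the two bounds on increments, we obtain

$$\|Z(x)\|_{L^\beta}\le CN^{-r/\kappa},\qquad\|Z(x)-Z(y)\|_{L^\beta}\le CN^{-r/\kappa}|x-y|^{\vartheta(m\wedge1)}.$$

When $\beta\vartheta(m\wedge1)>r$, Kolmogorov's chaining criterion yields (S2.6). Taking $N=1$ also shows that $E[\varepsilon]_Q\le C$.

For $R>0$ define the interpolation seminorm

$$\|y\|=\inf_{y'}\max\{|y'|/R,\ [y-y']_Q/t\}.$$

If $\|\varepsilon\|<1$ then $\Gamma_Q(t)\le R^2$. Choose $y'=\pi_N\varepsilon$ with $N=\lceil C_1t^{-\kappa/r}\rceil$. For suitable $C_1$ and $C_2\ge1$, this shows that $E\|\varepsilon\|\le1/4$ whenever $R^2\ge y_0:=C_2(1+t^{-\kappa})$.

For such $R$, the quantity $\Lambda$ in (S2.5) is at most $\sigma^2/R^2$. Each coordinate unit vector has seminorm at most

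$$\min(1/R,\ C\nu^{-1/2}/t)\le\min(t^{\kappa/2},\ C\nu^{-1/2}/t)\le Cn^{-c};$$

to see the last bound, separate the cases $t\le\nu^{-1/4}$ and $t>\nu^{-1/4}$. Apply (S2.5) to $\|\cdot\|$ with $y=1/2$. Apply it also to $[\cdot]_Q$ with $y=t/2$, for $t$ above a large constant; in that case $\Lambda\le C$ and the unit vectors have seminorm at most $C\nu^{-1/2}$. For large $\beta$ we get, for all $y\ge0$ and $t>0$,

$$P\{\Gamma_Q(t)>y_0+y\}\le e^{-cy}+Cn^{-3},\qquad P\{\Gamma_Q(t)>0\}\le Ce^{-ct^2}+Cn^{-3}.$$

The second bound is trivial for bounded $t$.

Let $H=(3/c)\log n$. Set $\Gamma_Q^*(t)=\min\{\Gamma_Q(t),y_0+H\}$ if $t^2\le H$, and $\Gamma_Q^*(t)=0$ otherwise. This changes $\Gamma_Q(t)$ with probability $O(n^{-3})$ and gives (a). Whenever the corresponding probability for $\Gamma^*_Q(t)$ is nonzero, the term $n^{-3}$ is dominated by the exponential term. Taking a geometric mean of the two bounds therefore gives

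$$P\{\Gamma^*_Q(t)>0\}\le Ce^{-ct^2},\qquad P\{\Gamma_Q^*(t)>y_0+y\}\le Ce^{-c(y+t^2)/2}.$$

Integration proves (b) and (c), with a smaller $c$. ∎

For $\tau\ge h^2$ let $t(x)=\min_k\{q_k(x)+\tau\}/\eta_k$. For each cell choose a nonrandom $x_Q\in\mathcal J$ with $Q\sim x_Q$.

**Lemma S4.** *Suppose $\tau\ge h^2$ and $\inf_{\mathcal J}t\ge c\nu^{-\zeta}$, and fix $\epsilon>0$. For a sufficiently small constant $c_1$, put $t_Q=c_1t(x_Q)$ and $W_Q=\Gamma^*_Q(t_Q)$. Then w.h.p. there is a vector $u^0$, zero outside the cells, such that*

$$|u^0_Q|^2\le CW_Q,\qquad|\mathcal D_kG_{\mathbf 1+u^0}-\mathcal D_k\bar g|\le\epsilon(q_k+\tau)\ \text{ on }\mathcal J\text{ for all }k.$$

*Moreover $|u^0|^2/n=O_p\{\Omega(\tau)/\nu\}$, and $\Omega(\tau)/\nu\to0$.*

*Proof.* W.h.p., $W_Q=\Gamma_Q(t_Q)$ for every cell. In each cell take a minimizing $\delta$ and convert it to $u^0_Q$ by Lemma S2. By Lemma S3(a), the conversion error is at most

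$$C\nu^{-m\theta}\{t_Q^{-\kappa/2}+(\log n)^{1/2}\}.$$

Both $t_Q^{1+\kappa/2}$ and $t_Q$ are at least $c\nu^{-1/\kappa}$, and $m\theta>1/\kappa$. So this error is at most $t_Q$, and $[\varepsilon+u^0Y]_Q\le2t_Q$.

By (S2.1), $t(x)\asymp t(y)$ for points of $\mathcal J$ at distance $O(h)$. Since $G_{\mathbf 1+u^0}-\bar g=n^{-1}\sum_iA_i(\varepsilon_i+u_i^0Y_i)$, (S2.2) bounds the required difference by $Cc_1\eta_kt(x)\le Cc_1\{q_k(x)+\tau\}$. Choose $c_1\le\epsilon/C$.

The sets $\mathcal J_Q=\{x\in\mathcal J:|x-x_Q|\le h\}$ have volume at least $ch^r$ and bounded overlap. On $\mathcal J_Q$,

$$t_Q\asymp t(x),\qquad e^{-ct_Q^2}\le Ce^{-t(x)}.\tag{S2.7}$$

Given a design in $\mathcal E$, Lemma S3(b) now yields

$$E\sum_QW_Q\le Ch^{-r}\int_{\mathcal J}\omega\{t(x)\}dx\le Ch^{-r}\Omega(\tau).$$

Markov's inequality gives the bound on $|u^0|$. Finally, $\Omega(\tau)\le C\nu^{\kappa\zeta}$ and $\kappa\zeta<1$. ∎

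## S3. Proof of Theorem 2

**Part (i).** Lemma S1(b) gives $\mathcal D_k\bar g\ge q_k-C\tau$. Take $u^0$ from Lemma S4 with $\epsilon=1/2$, and $v$ from Lemma S1(c). For a large constant $C'$, w.h.p. $\mathbf 1+u^0+C'\tau v\in\mathcal C$. Hence

$$|u^*|^2/n\le2|u^0|^2/n+C\tau^2=O_p\{\tau^2+\Omega(\tau)/\nu\}=o_p(1).$$

Theorem 1 and (S2.4) complete the proof.

**Part (ii).** For each $n$ choose $k\in\mathcal B$ with $\mu_k(\eta_k)\ge\bar\mu/T$. Take a maximal $(2\sqrt r+5)h$-separated subset of $\{x\in\mathcal J:q_k\le\eta_k\}$. It has $N\ge c\bar\mu h^{-r}$ points. Move each by at most $\sqrt r\,h$ to get points $x_1,\dots,x_N$, at least $5h$ apart, whose balls $B_j$ of radius $h$ lie in $\mathcal J$. Since $h^2\le C\eta_k$, (S2.1) and Lemma S1(b) give $\mathcal D_k\bar g\le C\eta_k$ on each $B_j$.

Let $\varphi$ be a smooth density with compact support in the open unit ball, and put

$$\varphi_j=h^{-r}\varphi\{(\cdot-x_j)/h\},\qquad Z_j=\eta_k^{-1}\int\varphi_j\,\mathcal D_k\tilde g.$$

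Condition on a design in $\mathcal E$. Then $EZ_j\le C$ and $Z_j-EZ_j=\sum_ib_{ij}\varepsilon_i$, with $b_{ij}=0$ for $|X_i-x_j|>2h$. In particular the $Z_j$ are independent. If $\mathcal D_k^0$ is the principal part of $\mathcal D_k$, Lemma S1(a) gives, uniformly,

$$\nu^{1/2}b_{ij}=\frac{(-1)^{d_k}}{f(x_j)}(\varphi*\mathcal D_k^0K)\Big(\frac{X_i-x_j}h\Big)+o(1).$$

The Fourier transform of $\varphi*\mathcal D_k^0K$ is a product of nonzero entire functions. This continuous function is therefore bounded away from zero on some ball. The corresponding ball of radius $ch$ near $x_j$ is covered by cells and, because $\rho/h\to0$, contains at least $c\nu$ design points. Thus $\sum_ib_{ij}^2\asymp1$ and $\sum_i|b_{ij}|^3\le C\nu^{-1/2}$. With $\Phi$ the standard normal distribution function, the Berry–Esseen theorem gives

$$P(Z_j\le-y)\ge\Phi(-Cy)-C\nu^{-1/2},\qquad y\ge1.\tag{S3.1}$$

Suppose $\mathcal D_kG\ge0$ and $Z_j\le-y$. Integration by parts and Cauchy–Schwarz give

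$$y\eta_k\le\int\varphi_j\,\mathcal D_k(G-\tilde g)\le Ch^{-d_k-r/2}\|G-\tilde g\|_{L_2(B_j)}.$$

Consequently

$$\|G-\tilde g\|_{L_2(B_j)}^2\ge cy^2/n,\qquad\|G-\tilde g\|_\infty\ge cy\,\nu^{-1/2}.\tag{S3.2}$$

Take $y=1$. As $N\to\infty$, (S3.1) and independence show that at least $cN$ of the $Z_j$ are at most $-1$, with probability tending to one. Summing the first bound in (S3.2) proves the $L_2$ claim.

If $N\ge cn^\epsilon$, take $y=c'(\log n)^{1/2}$ with $c'$ so small that $\Phi(-Cy)\ge\max(2n^{-\epsilon/2},\nu^{-1/4})$. The right side of (S3.1) is then at least $n^{-\epsilon/2}$. So some $Z_j\le-y$ with probability tending to one, and (S3.2) proves the uniform claim. ∎

## S4. Proof of Theorem 3

Take $\tau=h^2$. If $m>2r$, choose $\kappa\in(r/m,1/2)$; otherwise choose any $\kappa>r/m$. For $k\notin\mathcal B$, the definition of $\mathcal B$ gives $(q_k+h^2)/\eta_k\ge n^c$ on $\mathcal J$. Hence $\inf t\ge c$ if $\mathcal B$ is empty or the bandwidth is critical. If $m>2r$, then $\zeta>1$ and $\inf t\ge h^2/\eta\ge h^2\ge1/\nu$. So Lemma S4 applies in every case of the theorem.

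The matrix $\Sigma$ is positive definite. By A2(i) and compactness, $\operatorname{tr}(\Sigma\nabla^2q_k)\ge c$ near the zeros of $q_k$, while $q_k\ge c$ elsewhere on $\mathcal J$. Lemma S1(b) therefore gives $\mathcal D_k\bar g\ge c(q_k+h^2)$. Lemma S4 with a small $\epsilon$ now yields, w.h.p.,

$$\mathcal D_kG_{\mathbf 1+u^0}\ge c(q_k+h^2)\quad\text{on }\mathcal J\text{ for all }k.\tag{S4.1}$$

In particular $|u^*|\le|u^0|$.

We also need the volume bound

$$\operatorname{Leb}\{x\in\mathcal J:|x-x_0|\le R,\ q_k(x)\le t\}\le CR^{r-1}t^{1/2}.\tag{S4.2}$$

To prove it, cover the zeros of $q_k$ by finitely many open balls, on each of which the second derivative in some fixed direction is at least $c$. For small $t$ these balls cover $\{x\in\mathcal J:q_k\le t\}$. A line in the given direction meets the intersection of such a ball with $\mathcal J$ in a segment. There $q_k$ is nonnegative and strongly convex, so it is at most $t$ on a length of at most $Ct^{1/2}$. Fubini's theorem gives (S4.2). For $t$ bounded away from zero the bound is trivial.

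When $r=2$, (S4.2) is (3.3). When $r=1$, (3.3) is trivial.

**Part (i).** Every $t_Q$ is at least $cn^c$, so $u^0=0$ by Lemma S3(a). Thus $\mathbf 1\in\mathcal C$ w.h.p., and the Borel–Cantelli lemma applies.

**Part (ii).** We show that $\Omega(h^2)\le C\bar\mu$. By (S2.1), $\bar\mu\ge ch^r$. The terms with $k\notin\mathcal B$ are $O(e^{-n^c})$ and are therefore negligible.

Let $k\in\mathcal B$, and take a maximal $\eta_k^{1/2}$-separated subset of $\{x\in\mathcal J:q_k\le\eta_k\}$. The balls of radius $\eta_k^{1/2}/2$ about its points have disjoint interiors. Each meets $\mathcal J$ in a set of volume at least $c\eta_k^{r/2}$, on which $q_k\le C\eta_k$. By A2(ii), the number of points is thus at most $C\eta_k^{-r/2}\mu_k(\eta_k)$. The balls of radius $\eta_k^{1/2}$ cover the set. Applying (S4.2) to each gives the first bound below, and A2(ii) gives the second:

$$\mu_k(2^j\eta_k)\le C2^{j/2}\mu_k(\eta_k)\quad(j\le0),\qquad\mu_k(2^j\eta_k)\le C^j\mu_k(\eta_k)\quad(j>0).$$

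The zero set of $q_k$ is null by (S4.2), and $\omega$ is decreasing. If $\kappa<1/2$, it follows that

$$\int_{\mathcal J}\omega\Big(\frac{q_k+h^2}{\eta_k}\Big)dx\le\sum_{j\in\mathbb Z}\omega(2^{j-1})\mu_k(2^j\eta_k)\le C\mu_k(\eta_k).$$

At a critical bandwidth the integrand is bounded. The set $\{q_k\le\eta_k\}$ then contributes at most $C\mu_k(\eta_k)$, and the sum over $j>0$ converges for every $\kappa$.

Lemma S4 now gives $|u^*|^2/n=O_p(\bar\mu/\nu)$, and (S2.4) gives the upper bounds. The lower bound for the distance is Theorem 2(ii). The lower bound for $\Theta$ follows from it and (S2.4).

**Part (iii).** Here $\inf t\ge c$, that is, $\eta_k\le C(q_k+h^2)$ for all $k$. Lemma S3(a) gives $\max_Q|u^0_Q|^2\le C\log n$. So, w.h.p., $|u^*|^2\le Ch^{-r}\log n=o(n)$, the weights exist, and $\Theta\le C\log n/\nu$.

*Step 1: weighted cost of the comparison vector.* For a cell $Q_0$ and an integer $1\le\ell\le n$, put

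$$\psi(x)=\exp\{-|x-x_{Q_0}|/(h\ell)\},\qquad\psi_Q=\psi(x_Q).$$

For $k\in\mathcal B$, (3.3) gives

$$\int_{\mathcal J}\psi\,e^{-q_k/\eta_k}dx=\int_0^\infty\!\!\int_0^\infty e^{-y-y'}\operatorname{Leb}\{x\in\mathcal J:|x-x_{Q_0}|\le yh\ell,\ q_k\le y'\eta_k\}\,dy\,dy'\le C\ell h^r.$$

The other constraints contribute $O(e^{-n^c})$ to $\int\psi e^{-t}$. By (S2.7), therefore, $\sum_Q\psi_Qe^{-ct_Q^2}\le C\ell$.

Given a design in $\mathcal E$, the $W_Q$ are independent. Since $\psi_Q\le1$, Jensen's inequality and Lemma S3(c) give

$$E\exp\Big(\lambda\sum_Q\psi_QW_Q\Big)\le\prod_Q\big(1+Ce^{-ct_Q^2}\big)^{\psi_Q}\le e^{C\ell}.$$

Apply Markov's inequality at level $n^{-4}$ and a union bound over the $O(n^2)$ pairs $(Q_0,\ell)$. Then, w.h.p., simultaneously for all pairs,

$$\sum_Q\psi_Q|u_Q^0|^2\le C(\ell+\log n).\tag{S4.3}$$

*Step 2: transfer to the optimal weights.* Let $S=\max_Q|u^*_Q|$, attained at $Q_0$. Take $\ell=\lceil C_3\{S+(\log n)^{1/2}\}\rceil$ for a large constant $C_3$. Since $S\le n^{1/2}$, we have $\ell\le n$. Define

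$$u'_Q=(1-\psi_Q)u_Q^*+\psi_Qu_Q^0,$$

and let $u'=u^*$ outside the cells. We show that $\mathbf 1+u'\in\mathcal C$.

Fix $x\in\mathcal J$ and write

$$\mathbf 1+u'=\{1-\psi(x)\}w^*+\psi(x)(\mathbf 1+u^0)+y,$$

so that $y_Q=\{\psi_Q-\psi(x)\}(u^0_Q-u^*_Q)$. For $Q\sim x$ we have $|\psi_Q-\psi(x)|\le C\psi(x)/\ell$, and hence $|y_Q|\le C\psi(x)/C_3$. Using $w^*\in\mathcal C$, (S4.1) and (S2.3), we get

$$\mathcal D_kG_{\mathbf 1+u'}(x)\ge\psi(x)\big[c\{q_k(x)+h^2\}-C\eta_k/C_3\big]\ge0$$

once $C_3$ is large.

By (S1.1), $\langle u^*,u'-u^*\rangle\ge0$. This says that $\sum_Q\psi_Q|u_Q^*|^2\le\sum_Q\psi_Q\langle u_Q^*,u_Q^0\rangle$. Cauchy–Schwarz, $\psi_{Q_0}=1$ and (S4.3) now give

$$S^2\le\sum_Q\psi_Q|u_Q^*|^2\le\sum_Q\psi_Q|u^0_Q|^2\le C(S+\log n).$$

Hence $S\le C(\log n)^{1/2}$.

*Step 3: conclusions.* By (S2.3),

$$\|\hat g-\tilde g\|_\infty\le C\Theta+C\nu^{-1/2}S\le C(\log n/\nu)^{1/2}.$$

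Applying (S2.3) to $u^*-u^0$ and using (S4.1), we also have

$$\mathcal D_kG_{w^*}\ge c(q_k+h^2)-C\eta_k(\log n)^{1/2}.$$

For $k\notin\mathcal B$ the right side is positive throughout $\mathcal J$. For $k\in\mathcal B$ and a large constant $C_4$, (S2.1) shows that it is positive within distance $2h$ of any $x$ with $q_k(x)\ge C_4h^2(\log n)^{1/2}$. If this inequality holds at $x$ for all $k\in\mathcal B$, Theorem 1 gives $\hat g(x)=(1+\Theta)\tilde g(x)$.

These statements hold w.h.p., and hence almost surely for all large $n$. The matching lower bound is Theorem 2(ii). ∎
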